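# Public Lotteries for Correlated Equilibrium of Constrained Markov Games: A Sharp Threshold at Half the Number of Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Ma and Zhou introduced correlated equilibrium (CE) for finite-horizon constrained Markov games, and proposed to find one by drawing from a long list of policies. We ask how short the list can be when its members are Markov and the draw is public. Under Slater's condition, an approximate CE consisting of one Markov policy always exists. For finding one efficiently, we show that the threshold is $\lfloor d/2\rfloor+1$ policies, where $d$ is the total number of constraints and is held fixed. With at most $d/2$ policies, the problem is PPAD-hard at inverse-polynomial accuracy, even in turn-based games with two agents and two actions. In games with horizon $H$ and $\Theta(H)$ agents, it also requires $2^{\Omega(H)}$ samples at such accuracy. With more than $d/2$ policies, a centralized algorithm finds an exactly feasible approximate CE using polynomial time and polynomially many generative-model samples. In particular, two constraints already make Markov CE intractable, and one public toss of a biased coin restores tractability.

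## 1 Introduction

In a constrained Markov game, each agent maximizes its expected return subject to bounds on other expected returns. Chen, Ma and Zhou [1] defined CE for such games as a surrogate for Nash equilibrium and proved strong duality for each agent's deviation problem. Their primal-dual algorithm solves $T=\Theta(\epsilon^{-2})$ unconstrained games and draws one of the resulting policies at random.

It would be better to obtain a single Markov policy, which can be run without remembering a draw or a history. Without constraints, backward induction produces one. With a number of constraints that grows with the instance, even one-step games are PPAD-hard [3]. The remaining case is a fixed number $d$ of constraints, and it looks promising. There are only $d$ Lagrange multipliers, and a grid search over them solves one-step games with a fixed number of agents [2].

**We show that this improvement is impossible as soon as $d=2$, unless PPAD is tractable, and we determine how many Markov policies are needed for every fixed $d$.**

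### 1.1 Our Contributions

Call a public random choice among $K$ Markov policies a *$K$-lottery*. For fixed $d$ and under Slater's condition, we prove the following.

| Lottery size | Time | Generative-model samples |
|---|---|---|
| $K\le d/2$ | PPAD-hard with two agents | $2^{\Omega(H)}$ with $\Theta(H)$ agents |
| $K>d/2$ | polynomial | polynomial |

The lower bounds (Theorem 1) use two actions per agent, a constant Slater margin $\xi$, and inverse-polynomial accuracy $\epsilon$. They also hold for the weaker CE with deterministic modifications studied in [1, Theorem 1].

The upper bound (Theorem 2) is polynomial in the horizon, in the numbers of states, actions and agents, and in $1/\epsilon$ and $1/\xi$. We also show that on the instances of the sample lower bound, $2^{O(H\log H)}$ samples suffice for $K=1$.

Both directions rest on the same count. Balancing $d$ constraints can require mixing $d+1$ kinds of behavior. Bisection finds a Markov policy that mixes two kinds, whereas mixing three can require solving a two-dimensional fixed-point problem. The threshold is therefore $2K\ge d+1$.

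### 1.2 Other Related Work

**Equilibria in Markov games.** Stationary Markov equilibria of discounted games are PPAD-hard [4, 5]. We borrow from these works the representation of a gate by a state. Their circuits have cycles, while ours are acyclic and all feedback passes through $d$ multipliers. Foster, Golowich and Kakade [6] prove hardness for sparse mixtures of *product* policies, whereas our components may be correlated. Anagnostides et al. [7] study a different notion, in which an entire policy is recommended in advance.

**Fixed-point problems.** Gao, Roghani, Rubinstein and Saberi [8] show, by repeated use of a planar instance, that finding three nearby colors in a high-dimensional Sperner coloring is hard. This is the closest precedent for our two-versus-three count. Their points have exponentially precise coordinates, which an approximate multiplier cannot supply. Our three-valued gates and repeated sampling follow Pure-Circuit [9]. The use of Gray codes to contain an undecided bit comes from hardware design [10].

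## 2 Preliminaries of Constrained Markov Games

There are $M$ agents, $S$ states, at most $A$ actions per agent, and $H$ steps. All rewards lie in $[0,1]$. Agent $m$ has an objective reward $r_0^{(m)}$ with expected total $V_0^{(m)}$.

The constraints are numbered $j=1,\dots,d$, and those of agent $m$ form the set $J_m$. Constraint $j$ has reward $r_j$, expected total $V_j$ and threshold $c_j\in[0,H]$. It requires $g_j:=V_j-c_j\ge0$.

A *Markov policy* $\pi$ specifies a distribution $\pi_h(\cdot|s)$ on joint actions for each step and state. We represent these distributions as explicit lists. As in [1, Definition 2.1], a *modification* $\phi$ of agent $m$ replaces its recommended action by a random action that may depend on the recommendation and the history. The modified policy is $\phi\circ\pi$.

**Definition 2.1 (Lottery).** A *$K$-lottery* $\mu=(w_k,\pi^k)_{k=1}^K$ draws $k$ with probability $w_k$, announces it, and runs the Markov policy $\pi^k$. Modifications may depend on $k$. Values are averaged over $k$.

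**Definition 2.2 (Approximate CE).** A lottery $\mu$ is an *$\epsilon$-CE* if

1. $g_j(\mu)\ge-\epsilon$ for all $j$; and
2. $V_0^{(m)}(\phi\circ\mu)\le V_0^{(m)}(\mu)+\epsilon$ for every agent $m$ and every modification $\phi$ of that agent with $g_j(\phi\circ\mu)\ge0$ for all $j\in J_m$.

Item 2 bounds the duality gap of [1, eqs. (4)–(5)], in which a deviating agent must respect its own constraints. We also adopt the Slater condition of that paper.

**Assumption 1.** There is a known $\xi\in(0,1]$ such that, for every policy $\pi$ and agent $m$, some modification satisfies $g_j(\phi\circ\pi)\ge\xi$ for all $j\in J_m$.

A *sample* is a call to a generative model. Given $(h,s,a)$, it returns all rewards and a next state. The initial distribution and the thresholds are known.

For $\lambda\in\mathbb R_+^d$, the Lagrangian is $L_\lambda^{(m)}=V_0^{(m)}+\sum_{j\in J_m}\lambda_jg_j$. Let $Q^{(m)}_{\lambda,h}(s,a;\pi)$ be the action-value function of a Markov policy $\pi$ for the surrogate reward $r_0^{(m)}+\sum_{j\in J_m}\lambda_jr_j$. We call $\pi$ *$\delta$-stable at $\lambda$* if, for all $m,h,s$ and all maps $\psi$ from agent $m$'s action set to itself,

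$$\mathbb E_{a\sim\pi_h(\cdot|s)}\Big[Q^{(m)}_{\lambda,h}\big(s,(\psi(a^{(m)}),a^{(\setminus m)});\pi\big)-Q^{(m)}_{\lambda,h}(s,a;\pi)\Big]\le\delta. \tag{1}$$

## 3 Lower Bounds for Small Lotteries

### 3.1 Computational and Sample Complexity

**Theorem 1 (Lower bounds).** *Fix $d\ge2$ and $1\le K\le d/2$. Consider games with two actions per agent in which agent 1 owns all $d$ constraints and Assumption 1 holds with $\xi=1/(8d)$.*

1. *Finding a $K$-lottery that is an $\epsilon$-CE is PPAD-hard for explicitly given two-agent turn-based games, with $H$ and $1/\epsilon$ polynomial in $S$.*
2. *For every large $n$ there is a family of games with $M=4n$, $H=\Theta(n)$ and $S\le\mathrm{poly}(n)$, and an $\epsilon\ge1/\mathrm{poly}(n)$, for which finding such a lottery with probability $2/3$ requires $2^{\Omega(n)}$ samples. This holds even when the transitions and constraint rewards are known.*

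In the games of item 1, backward induction solves the Lagrangian game exactly for every $\lambda$. The difficulty is to select, among its many equilibria, a few whose average satisfies the constraints with complementary slackness.

We sketch the proof, which is given in Appendices B and C. The game evaluates a circuit whose $j$th input tests whether $\lambda_j$ is large or small. The circuit has $d+1$ outputs, called colors. Feasibility and complementary slackness force every color to appear in the lottery. However, any component of non-negligible weight that displays three colors reveals a solution of a planar Sperner instance.

**Technical novelty.** Each input tells the circuit only that a multiplier is small, large or undecided. Nevertheless, the circuit must specify a point of an exponentially large grid. We repeatedly fold the undecided signal, so that *every* approximate evaluation spells a Gray codeword with at most one undecided digit. Combined with a Sperner instance, this gives a filter that preserves decided signals and resolves one of any two undecided signals, unless it reveals a solution.

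**Corollary 3.1.** *Both items of Theorem 1 remain true if Definition 2.2 is weakened to deterministic modifications. Separately, item 1 remains true for any fixed $\epsilon>0$, with a polynomially longer horizon.*

### 3.2 Relation to the Primal-Dual Guarantee

The algorithm of [1] may use backward induction as its primal step, in which case every iterate is Markov. Its Theorem 3 asserts that the expected positive part of a random iterate's constraint violation tends to zero. That assertion, eq. (15) there, does not hold as stated.

Take one agent, one step, $a\in\{0,1\}$, $r_0=a$, $r_1=1-a$ and $c_1=1/2$. An exact primal step may return $a=1$ when $\lambda\le1$ and $a=0$ otherwise. The multiplier then moves up or down, respectively, by half the stepsize, and the projection is never active. It starts at zero and stays nonnegative, so at least half of the iterates violate the constraint by $1/2$.

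The gap in the proof occurs after eq. (41) there, where a comparator fixed across iterations is chosen to depend on the iteration. Theorem 1 shows that, for $d\ge2$, no repair can return a Markov approximate CE from polynomially many samples. From [1] we use only the convexity and compactness result behind its Theorem 2.

## 4 An Algorithm That Meets the Threshold

**Theorem 2 (Upper bounds).** *Let Assumption 1 hold, fix $d\ge1$, and let $\epsilon,p\in(0,1)$. With probability at least $1-p$, one can find an $\epsilon$-CE $\mu$ with $g_j(\mu)\ge0$ for all $j$, in either of the following forms.*

1. *A $(\lfloor d/2\rfloor+1)$-lottery, using time and samples $\mathrm{poly}(H,S,A,M,1/\epsilon,1/\xi,\log(1/p))$. The degree depends on $d$.*
2. *A single Markov policy, using time and samples $\big(2dH/(\xi\epsilon)\big)^{O(dH)}\mathrm{poly}(S,A,M,\log(1/p))$.*

Set

$$K^*=\lfloor d/2\rfloor+1,\qquad \Lambda=\lceil3H/\xi\rceil,\qquad \delta=1/\lceil6d\Lambda/\epsilon\rceil .$$

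Lemma E.1 constructs a continuous family of Markov policies $\pi[\lambda]$, each $\delta$-stable at $\lambda$, together with estimates $\hat g(\lambda)$ of their constraint values. The family may oscillate exponentially often, but it can be evaluated at any one point in polynomial time.

---

**Algorithm 1: Finding a lottery over $K^*$ Markov policies**

1. Form the Freudenthal triangulation of $[0,\Lambda]^d$ with mesh $\delta$. The vertices of a simplex are obtained from a grid point by increasing all coordinates by $\delta$, one at a time, in some order.
2. On each edge $uv$, use bisection to compute the finite set $P_{uv}$ of Lemma E.2.
3. Enumerate the simplices, the barycenters $\lambda$ of their nonempty faces, and the tuples $x_1,\dots,x_{K^*}$ taken from the sets $P_{uv}$ on their edges. For each choice, use linear programming to seek a probability vector $w$ such that, for all $j$,

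$$\lambda_j>0\ \Rightarrow\ \sum_kw_k\hat g_j(x_k)\le3\delta,\qquad \lambda_j<\Lambda\ \Rightarrow\ \sum_kw_k\hat g_j(x_k)\ge\delta. \tag{2}$$

4. Output $(w_k,\pi[x_k])_k$ for the first successful choice.

---

**Comparison with multiplier discretization.** A grid of multipliers was used for one-step games in [2]. In a Markov game, interpolating linearly between the vertices of a simplex would give a lottery over $d+1$ policies. We instead split the vertices into pairs and join each pair by a chain of Markov policies. A single policy then does the work of two vertices. A labeling of the triangulation makes the pairings agree on shared faces, so Brouwer's theorem still applies.

## 5 Conclusion

For a fixed number $d$ of constraints and under Slater's condition, a public lottery over $\lfloor d/2\rfloor+1$ Markov policies suffices to find an approximate CE efficiently. With one policy fewer, the problem is PPAD-hard for $d\ge2$ and can require exponentially many samples.

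**Limitations:** The algorithm is centralized and uses a generative model. The lower bounds concern announced lotteries over Markov policies, and do not cover hidden draws or general history-dependent policies. The sample lower bound uses a number of agents proportional to the horizon.

# Appendix

## A Properties of the Lagrangian

**Lemma A.1.** *If $\pi$ is $\delta$-stable at $\lambda$, no modification of agent $m$ increases $L^{(m)}_\lambda$ by more than $H\delta$. In any lottery, applying a map $\psi$ only at component $k$, step $h$ and state $s$ changes $L^{(m)}_\lambda$ by $w_k\Pr_{\pi^k}(s_h=s)$ times the left side of (1) for $\pi^k$.*

*Proof.* Write $Q_h$ for the action-value function of $\pi$, and let $U_h(s)=\mathbb E_{a\sim\pi_h(\cdot|s)}Q_h(s,a)$. Telescoping gives

$$L^{(m)}_\lambda(\phi\circ\pi)-L^{(m)}_\lambda(\pi)=\sum_h\mathbb E_{\phi\circ\pi}\big[Q_h(s_h,a_h)-U_h(s_h)\big].$$

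Given the history, the recommendation has law $\pi_h(\cdot|s_h)$ and $\phi$ acts as a mixture of maps $\psi$. Both claims follow. ∎

**Lemma A.2.** *Let Assumption 1 hold and let $\mu$ be an $\epsilon$-CE. For each agent $m$ there is $\lambda\in\mathbb R_+^{J_m}$ such that, with $\epsilon'=\epsilon(1+\|\lambda\|_1)$:*

1. *$\xi\|\lambda\|_1\le V_0^{(m)}(\mu)+\epsilon$;*
2. *no modification increases $L_\lambda^{(m)}$ by more than $\epsilon'$;*
3. *$\lambda_jg_j(\mu)\le\epsilon'$ for all $j\in J_m$.*

*Proof.* For a fixed policy, the trajectory laws that one agent can produce by modifications form a compact convex set [1, Appendix D]. The value vectors attainable from $\mu$ therefore form a weighted Minkowski sum of compact convex sets. Assumption 1 holds componentwise. Convex duality gives $\lambda\ge0$ with

$$L^{(m)}_\lambda(\phi\circ\mu)\le V_0^{(m)}(\mu)+\epsilon\quad\text{for all }\phi .$$

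Inserting the Slater modification proves item 1. Since $g_j(\mu)\ge-\epsilon$, we have $L^{(m)}_\lambda(\mu)\ge V_0^{(m)}(\mu)-\epsilon\|\lambda\|_1$, which proves item 2. Inserting the identity gives $\sum_j\lambda_jg_j(\mu)\le\epsilon$. Each summand is at least $-\epsilon\lambda_j$, which proves item 3. ∎

## B A Circuit That Displays at Most Two Colors

### B.1 The planar problem

An instance of 2D-Sperner colors the integer points of $\{p\ge0:p_1+p_2\le N\}$ with $0,1,2$. Color $i\in\{1,2\}$ is absent where $p_i=0$, and color $0$ is absent where $p_1+p_2=N$. The task is to find a trichromatic unit triangle. It is PPAD-complete when the coloring is given by a Boolean circuit [11]. With oracle access, bounded-error randomized algorithms need $N^{\Omega(1)}$ queries [12].

We use a standard variant, often called strong Sperner. An instance is a map $F:\{0,\dots,2^n-1\}^2\to\{0,1\}^2$ with $F_i(p)=0$ when $p_i=0$ and $F_i(p)=1$ when $p_i=2^n-1$. A *solution* is a set $Z$ of $\ell_\infty$-diameter at most 1 on which neither $F_1$ nor $F_2$ is constant.

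**Lemma B.1.** *Finding a solution is PPAD-hard for circuits, and requires $2^{\Omega(n)}$ randomized queries for oracles.*

*Proof.* Take a Sperner instance with $N\le2^{n-5}$. Extend it to $[0,N]^2$ by giving the new points color 1. This creates no trichromatic triangle.

Let $\chi_c$ be the piecewise linear interpolation of the indicator of color $c$. These functions sum to 1 and are 2-Lipschitz in $\ell_\infty$. Moreover, $\chi_i=0$ on the side $p_i=0$, and $\chi_0=0$ on the side $p_i=N$.

Place a uniform $2^n\times2^n$ grid on the square. Its spacing is at most $1/24$. Set $F_i=1$ on the side $p_i=N$, and $F_i=\mathbf 1\{\chi_i>\chi_0\}$ elsewhere. The boundary conditions hold, and one value of $F$ needs at most three colors.

On a solution $Z$, each $\chi_i-\chi_0$ takes both a nonnegative and a nonpositive value. Hence $|\chi_i-\chi_0|\le1/6$ throughout $Z$. This gives $\chi_0\ge2/9$ and then $\chi_1,\chi_2>0$. So every point of $Z$ lies in a trichromatic triangle. ∎

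### B.2 Approximate gates

Fix $0<\eta\le1/20$. A *circuit* is an acyclic collection of wires, each of which is an input or a gate. A gate $v$ has tests $(u_i,u_i',\theta_i)_{i=1}^{q_v}$ and a function $f_v:\{0,1\}^{q_v}\to\{0,1\}$. Here $u_i,u_i'$ are earlier wires and $\theta_i\in[0,1]$.

An *evaluation* gives each wire a value in $[0,1]$. For every gate $v$, we require $\mathrm{val}(v)=\mathbb Ef_v(a)$ for some random vector $a$ that, with probability at least $1-\eta$, satisfies for all $i$

$$a_i=\begin{cases}1&\text{if }t_i\ge1/20,\\0&\text{if }t_i\le-1/20,\end{cases}\qquad t_i:=\frac{\mathrm{val}(u_i)+\mathrm{val}(u_i')}2-\theta_i. \tag{3}$$

There is no condition on $a_i$ when $|t_i|<1/20$. We identify wires with their values. A wire is *low* if it is at most $\eta$, *high* if it is at least $1-\eta$, and *undecided* otherwise. Low and high wires are *decided* and represent 0 and 1. A *completion* of a tuple of wires replaces its undecided entries by arbitrary bits.

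A gate is *simple* if it has one test and $f_v$ is the identity or negation. Write $[u>\theta]$ for the identity gate with test $(u,u,\theta)$. Threshold $1/2$ gives COPY and NOT. On two inputs, thresholds $3/4$ and $1/4$ give AND and OR. These gates are correct on decided inputs. In addition, one low input makes AND low, and one high input makes OR high.

**Lemma B.2 (Gray code).** *From one wire $x$, a circuit of $O(n)$ simple gates produces wires $z_1,\dots,z_n$ with the following properties in every evaluation. At most one $z_i$ is undecided. The completions decode to one integer or to two consecutive integers. They decode to $0$ if $x$ is low, and to $2^n-1$ if $x$ is high.*

*Here a bit string decodes to the integer whose $i$th most significant binary digit is $z_1\oplus\dots\oplus z_i$.*

*Proof.* Put $o_1=x$ and

$$z_i=[o_i>1/2],\qquad o_{i+1}=[o_i>1/4]\wedge\neg[o_i>3/4].$$

If $o_i$ is decided, then $z_i$ represents the same bit and all later $o$ and $z$ are low. A low or high $x$ thus gives $00\cdots0$ or $10\cdots0$, which decode as claimed.

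Suppose $z_i$ is the first undecided digit. Then $|o_i-1/2|<1/20$. If $i<n$, this makes $o_{i+1}$ high, so the digits after $z_i$ are $10\cdots0$. The two completions decode to binary numbers with a common prefix, followed by $01\cdots1$ in one case and $10\cdots0$ in the other. If $i=n$, the two numbers differ only in their last digit. In both cases they are consecutive. ∎

### B.3 The filter and the colors

We evaluate $F$ on two decided Gray codewords in one of two ways. In the *explicit version*, simple gates simulate the decoding and the Boolean circuit for $F$. In the *oracle version*, each $F_i$ is one gate with $2n$ tests of threshold $1/2$, whose function decodes the bits and applies $F_i$.

**Lemma B.3 (Filter).** *There is a circuit with two inputs and two outputs such that, in every evaluation:*

1. *if input $i$ is decided, output $i$ represents the same bit;*
2. *if both outputs are undecided, its Gray code wires specify a solution for $F$.*

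*Proof.* Apply Lemma B.2 to both inputs. Let $Z$ be the product of the two sets of decoded completions. It has diameter at most 1.

For $r=1,\dots,5$, form a copy of the $2n$ digits by replacing each digit $z$ with $[z>r/6]$. Decided digits are copied correctly. An undecided digit is within $1/20$ of at most one threshold, so at most one of its copies is undecided. There are at most two undecided digits. Hence at least three copies are fully decided, and each of these encodes a point of $Z$.

Evaluate $F_i$ on all five copies. Let output $i$ be the OR, over all triples of copies, of the AND of the three results. Three high results make it high. Three low results meet every triple and make it low. Thus, whenever $F_i$ is constant on $Z$, output $i$ represents that constant.

This proves item 2. Item 1 follows from Lemma B.2 and the boundary conditions on $F$. ∎

We say that an evaluation *reveals a solution* if the set $Z$ of one of its filters is a solution.

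**Lemma B.4 (Colors).** *There is a circuit with inputs $x_1,\dots,x_d$ and outputs $y_0,\dots,y_d$ such that every evaluation has these properties.*

- *(P1) Some $y_c$ is high.*
- *(P2) If $x_j$ is high, then $y_j$ is low. If $x_j$ is low, then $y_0$ is low.*
- *(P3) If three outputs are not low, the evaluation reveals a solution.*

*The explicit version has polynomially many gates, all simple. The oracle version has size $\mathrm{poly}(d,n)$ and depth $O(d^2n)$.*

*Proof.* Go through all pairs $i<j$, each time replacing the current $i$th and $j$th wires by the outputs of a filter. Call the final wires $b_1,\dots,b_d$. A wire that is decided keeps its bit from then on. Hence, if $b_i$ and $b_j$ are both undecided, both outputs of their filter were undecided, and a solution is revealed.

Let $b_j^+=[b_j>1/4]$ and $b_j^-=\neg[b_j>3/4]$. At least one of these is high. Define

$$y_0=b_1^+\wedge\dots\wedge b_d^+,\qquad y_j=b_1^+\wedge\dots\wedge b_{j-1}^+\wedge b_j^- .$$

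If every $b_j^+$ is high, so is $y_0$. Otherwise $y_j$ is high for the first $j$ at which $b_j^+$ is not high. This proves (P1). Property (P2) holds because the filters preserve decided wires.

Give a bit string the color $j$ if its first zero is in position $j$, and the color $0$ if it has no zero. If $y_c$ is not low, none of its conjuncts is low, so some completion of $b$ has color $c$. Unless a solution is revealed, $b$ has at most two completions. This proves (P3).

The size and depth bounds follow because there are $\binom d2$ filters, each of depth $O(n)$ in the oracle version. ∎

## C Proof of Theorem 1

### C.1 Construction of the game

Insert COPY gates into the circuit of Lemma B.4 so that it has layers $0,\dots,D$, with $D$ odd, and every gate reads only the preceding layer. Layer $0$ consists of the inputs. Layer $D$ consists of the $d+1$ outputs, which are simple gates.

Let $q=1$ in the explicit version and $q=2n$ in the oracle version. Put

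$$\eta=\frac1{100d},\qquad \rho=\frac1{4d+2},\qquad \kappa=\frac{\rho\eta}4,\qquad \beta=\frac1{200}.$$

There are two teams of $q$ agents, each agent having actions $\{0,1\}$. The team containing agent 1 controls the even layers, and the other team controls the odd layers.

The states are the wires, *escape states* $e_1,\dots,e_d$, waiting states, and an absorbing state. The horizon is $D+1$. Initially, each output and each escape state has probability $\rho$. The remaining probability $1/2$ is shared equally among the other wires. Each such wire is entered through its own chain of waiting states, so that a wire in layer $\ell$ is reached at step $D+1-\ell$.

Unspecified rewards are zero, and unspecified transition probability goes to the absorbing state.

- **Gate $v$.** The $i$th member of the controlling team chooses $a_i$, for $i\le q_v$, and receives $\beta\theta_i(1-a_i)/q$. Test $i$ adds transition probability $\beta a_i/(2q)$ to each of $u_i$ and $u_i'$. Every member of the other team receives $f_v(a)$.
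- **Input $x_j$.** Agent 1 chooses $a$ and receives objective reward $\kappa(1-a)/2$ and constraint reward $r_j=\kappa a$. Every member of the other team receives $a$.
- **Escape state $e_j$.** Agent 1 chooses $a$ and receives objective reward $1-a$ and constraint reward $r_j=a$.
- **Outputs.** In addition to the gate rewards, $y_0$ pays $r_j=f_{y_0}(a)/4$ for every $j$. For $j\ge1$, the output $y_j$ pays $r_j=(1-f_{y_j}(a))/4$.

Every threshold is $c_j=\rho/4$.

Each wire or escape state can be visited at only one step. Let $p_*\le\rho$ be the smallest initial probability allotted to one of them. Each is visited with probability at least $p_*$ under every policy.

In a component of a lottery, assign to a gate the value $\mathbb Ef_v(a)$, and to an input or escape state the value $\mathbb Ea$. A bar denotes the weighted average over components. Output and escape states are visited with probability exactly $\rho$, and an episode visits at most one input. Therefore

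$$\frac4\rho\,g_j(\mu)=\bar y_0-\bar y_j+4\bar e_j+\zeta_j,\qquad 0\le\zeta_j\le\eta. \tag{4}$$

Against any policy, playing 1 at all escape states gives $g_j\ge3\rho/4\ge1/(8d)$. So Assumption 1 holds. Finally, set

$$\gamma=\min\Big\{\frac1{8000q},\frac\kappa4\Big\},\qquad \epsilon=\frac{\eta^2p_*\gamma}{25d^2q},$$

and let $\mu$ be a $K$-lottery that is an $\epsilon$-CE.

### C.2 Heavy components evaluate the circuit

After visiting a wire, play reaches another wire with probability at most $\beta$. Hence every expected objective return, from any state, is at most $1/(1-\beta)\le2$.

Lemma A.2 gives agent 1 a multiplier with $\|\lambda\|_1\le24d$. Consequently, no agent can increase its Lagrangian by more than $25d\epsilon$, and

$$\lambda_jg_j(\mu)\le25d\epsilon\quad\text{for all }j. \tag{5}$$

Consider the controller of test $i$ at a gate, and a wire $u\in\{u_i,u_i'\}$. At $u$ this agent receives $\mathrm{val}(u)$ in expectation. Its later objective rewards contribute at most $2\beta$. No output or escape state is visited from $u$ onward, so its weighted constraint rewards contribute at most $24d\kappa\le1/100$.

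Its surrogate value at $u$ thus exceeds $\mathrm{val}(u)$ by an amount in $[0,1/50]$. Whatever the other agents play at the gate, its advantage of action 1 over action 0 is

$$\frac\beta q\,(t_i+\omega_i),\qquad 0\le\omega_i\le\frac1{50}.$$

An action contrary to (3) therefore loses at least $\beta/(40q)\ge\gamma$. At input $x_j$, the advantage is $\kappa(\lambda_j-1/2)$. At $e_j$, it is $\lambda_j-1$.

Call component $k$ *heavy* if $w_k\ge\eta/d$. The other components have total weight at most $\eta$. Consider an action that loses at least $\gamma$ at a wire or escape state of a heavy component. Replacing it by the other action there is a modification. By Lemma A.1, it is therefore recommended with conditional probability at most

$$\frac{25d\epsilon}{(\eta/d)\,p_*\gamma}=\frac\eta q .$$

A union bound over the tests of each gate shows that every heavy component is an evaluation. Moreover, in every heavy component,

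$$\lambda_j\ge\tfrac34\Rightarrow x_j\text{ is high},\qquad \lambda_j\le\tfrac14\Rightarrow x_j\text{ is low},\qquad \lambda_j\le\tfrac34\Rightarrow e_j\le\eta. \tag{6}$$

### C.3 Every color appears

We repeatedly use the fact that a value which is at most $\eta$ in all heavy components has average at most $2\eta$. Our choice of $\epsilon$ also gives $400d\epsilon/\rho\le\eta$.

First, $\bar y_j\le\bar y_0+10\eta$ for every $j\ge1$. If $\lambda_j\ge3/4$, then (6) and (P2) give $\bar y_j\le2\eta$. Otherwise $\bar e_j\le2\eta$, and the claim follows from (4) and $4g_j(\mu)/\rho\ge-\eta$.

Second, (P1) gives $\sum_c\bar y_c\ge(1-\eta)^2$. Combining the two bounds,

$$\bar y_0\ge\frac{1-2\eta-10d\eta}{d+1}>4\eta .$$

Third, every $\lambda_j$ exceeds $1/4$. Otherwise (6) and (P2) would give $\bar y_0\le2\eta$. Now (5) gives $4g_j(\mu)/\rho\le\eta$, and (4) yields $\bar y_j\ge\bar y_0-\eta>3\eta$.

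Each of the $d+1$ outputs is therefore not low in some heavy component. Since $2K<d+1$, one heavy component has three outputs that are not low. By (P3), it reveals a solution.

To extract the solution, read the Gray code values from the action marginals of each filter in each component. Discard cases that do not give a set of diameter at most 1. Test each remaining set with at most four evaluations of $F$. This uses $O(Kd^2)$ evaluations.

### C.4 Completion of the proof

In the explicit version there are two agents, and at most one of them affects any state's rewards and transitions. The game can be constructed in polynomial time, and $H$ and $1/\epsilon$ are polynomial in $S$. Lemma B.1 proves item 1.

In the oracle version, $M=4n$, $H=\Theta(n)$, and $S$ and $1/\epsilon$ are polynomial in $n$. The function $F$ affects only the objective rewards at oracle gates. One sample can therefore be simulated with at most one query to $F$. A learner using $T$ samples gives a solver using $T+O(Kd^2)$ queries, and Lemma B.1 proves item 2. ∎

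## D Proof of Corollary 3.1

**Deterministic modifications.** Put $\alpha=\epsilon/4$ and $T=\lceil2(d+2)/(\alpha\xi)\rceil$. Prepend a reward-free step with $T$ equally likely states, each leading to the old initial distribution. A Markov policy forgets this first state, but a modification can remember it.

Suppose $\mu$ is an $\alpha$-CE against deterministic modifications in the new game. Let $\phi$ be a feasible stochastic modification in the old game. Sampling its choices at all histories in advance writes its value vector as a convex combination of those of deterministic modifications.

Mix in the Slater modification with weight $\alpha$. This gives constraint slack at least $\alpha\xi$ and loses at most $2\alpha$ in the objective. By Carathéodory's theorem, $d+2$ deterministic modifications suffice to represent the resulting value vector.

Round their weights to multiples of $1/T$, preserving the sum. All values lie in $[0,2]$, so each changes by at most $2(d+2)/T\le\alpha\xi$. The first state can now select among these modifications. The result is deterministic and feasible, and it earns at least as much as $\phi$ minus $3\alpha$. Hence $\mu$ is an $\epsilon$-CE of the old game.

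**Constant accuracy.** In the two-agent game, pay no rewards during the first $H$ steps. After step $h$, with probability $1/(H-h+1)$, freeze play in an absorbing state that records $(s_h,a_h)$. Pay the rewards of the recorded pair in each of $T'$ additional steps.

The freezing time is uniform on $\{1,\dots,H\}$, so all values are multiplied by $T'/H$. Scale the thresholds by the same factor. A polynomially large $T'\ge H$ makes $\epsilon T'/H$ exceed any given constant. ∎

## E A Continuous Family of Stable Policies

Let $B=H(1+d\Lambda)$, which bounds all surrogate returns for $\lambda\in[0,\Lambda]^d$. Put $R=\lceil8BHd/\delta\rceil$ and $C=2HdR^{H+1}$.

We need a standard subroutine. Consider a one-step game with payoffs in $[0,B]$, accessible through unbiased samples in $[0,B]$. A distribution with swap regret at most $\delta/2$ can be found, with failure probability $p'$, in time $\mathrm{poly}(M,A,B/\delta,\log(1/p'))$.

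To do so, let every agent run the algorithm of [13], whose swap regret over $T$ rounds is $O(B\sqrt{TA\log A})$. In each round, draw a joint action and estimate the payoffs of all unilateral alternatives to within $\delta/10$. Output the empirical distribution of the draws. Azuma's inequality and a union bound over the at most $MA^A$ swap maps give the claim.

**Lemma E.1.** *A randomized procedure defines Markov policies $\pi[\lambda]$ and a map $\hat g:[0,\Lambda]^d\to[-H,H]^d$ that is $C$-Lipschitz in $\ell_\infty$. With probability at least $1-p$, simultaneously for all $\lambda$,*

$$\pi[\lambda]\text{ is }\delta\text{-stable at }\lambda,\qquad \|\hat g(\lambda)-g(\pi[\lambda])\|_\infty\le\delta .$$

*For fixed $d$, evaluating both at a rational point takes polynomial time and samples.*

*Proof.* For $h=0,\dots,H$, let $\Gamma_h$ be the grid in $[0,\Lambda]^d$ of mesh $\tau_h=R^{h-H-1}$. Earlier steps thus have finer grids.

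Define the policy backward from $h=H$ to $h=1$. For $v\in\Gamma_h$ and each state $s$, apply the subroutine to the payoffs $Q^{(m)}_{v,h}(s,\cdot\,;\pi[v])$. These depend only on the later steps of $\pi[v]$, and can be sampled by rollouts. Define $\pi_h[\lambda](\cdot|s)$ by multilinear interpolation of the resulting distributions on $\Gamma_h$.

Finally, estimate $g(\pi[v])$ to within $\delta/2$ by rollouts at each $v\in\Gamma_0$. Interpolate multilinearly to obtain $\hat g$. Its Lipschitz constant is at most $2Hd/\tau_0=C$.

Give each task failure probability $p/\big((H+1)S|\Gamma_0|\big)$, whose logarithm is polynomially bounded in absolute value. Assume that all tasks succeed.

Let $v$ be a corner of a cell of $\Gamma_h$ containing $\lambda$. At every step $h'>h$ and every state, the policies $\pi[v]$ and $\pi[\lambda]$ differ in total variation by at most $d\tau_h/\tau_{h'}\le d/R$. For $h\ge1$, it follows that

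$$\big|Q^{(m)}_{\lambda,h}(s,a;\pi[\lambda])-Q^{(m)}_{v,h}(s,a;\pi[v])\big|\le\frac{BHd}R+\frac{Hd}R\le\frac\delta4 .$$

Every corner distribution therefore has swap regret at most $\delta$ for the payoffs at $\lambda$. So does their convex combination, which proves stability. For $h=0$, the same comparison gives $\|g(\pi[\lambda])-g(\pi[v])\|_\infty\le H^2d/R\le\delta/2$. This proves the estimate for $\hat g$.

To evaluate at $\lambda$, choose nested closed cells $E_0\subset\dots\subset E_H$ containing it, with $E_h$ a cell of $\Gamma_h$. The corners of $E_h$ lie in every later cell. Hence only the tasks at these $2^d(H+1)$ corners are needed. Perform tasks on demand and store their results. With independent randomness assigned to each task, this has the same law as performing all of them in advance. ∎

**Lemma E.2 (Chains).** *Let $\|u-v\|_\infty\le1$. With $O\big((2H/\delta)^d\log(C/\delta)\big)$ evaluations, one can find a set $P_{uv}$ of $O\big((2H/\delta)^d\big)$ points on the segment $[u,v]$, including its endpoints, with the following property. Some continuous curve $\sigma_{uv}:[0,1]\to\mathbb R^d$ runs from $\hat g(u)$ to $\hat g(v)$ and stays within $\ell_\infty$-distance $\delta$ of $\hat g(P_{uv})$.*

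*Proof.* Partition $[-H,H]^d$ into $(2H/\delta)^d$ boxes of side $\delta$. Start with $P=\{u\}$. Call $x$ *covered* if the box of $\hat g(x)$ meets $\hat g(P)$.

While $v$ is uncovered, bisect $[u,v]$, keeping one covered and one uncovered endpoint. Stop when the endpoints are within $\delta/C$, and add both to $P$. Each round occupies a new box, which bounds the number of rounds. Once $v$ is covered, add it too.

Join two points of $P$ when their images are within $\delta$. This graph remains connected throughout. The image of a path from $u$ to $v$, joined by line segments, is the required curve. ∎

## F Proof of Theorem 2

We work on the success event of Lemma E.1.

### F.1 The search succeeds

Label each vertex $v$ of the triangulation by $\|v\|_1/\delta$ modulo $d+1$. Every full-dimensional simplex has exactly one vertex $v_i$ of each label $i=0,\dots,d$.

Group the labels as $\{0,1\},\{2,3\},\dots$, leaving $d$ alone when $d$ is even. There are $K^*$ groups. For a point $x=\sum_i\alpha_iv_i$ in barycentric coordinates, define

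$$G(x)=\sum_{\substack{i\text{ even}\\ i<d}}(\alpha_i+\alpha_{i+1})\,\sigma_{v_iv_{i+1}}\!\Big(\frac{\alpha_{i+1}}{\alpha_i+\alpha_{i+1}}\Big)+\mathbf 1\{d\text{ even}\}\,\alpha_d\,\hat g(v_d).$$

A term of zero weight is taken to be zero. The curves are bounded, so $G$ is continuous on each simplex. By the endpoint conditions on the curves, the formula depends only on vertices with positive weight. It therefore agrees on shared faces, and $G$ is continuous on the whole cube.

By Brouwer's theorem, the map $x\mapsto\mathrm{proj}_{[0,\Lambda]^d}\big(x-G(x)+2\delta\mathbf 1\big)$ has a fixed point $x^*$. It satisfies

$$x_j^*>0\Rightarrow G_j(x^*)\le2\delta,\qquad x_j^*<\Lambda\Rightarrow G_j(x^*)\ge2\delta .$$

Let $w_k$ be the weights of the groups at $x^*$. Replace each curve point in $G(x^*)$ by a value $\hat g(x_k)$ within $\delta$ of it, where $x_k$ belongs to the corresponding $P_{uv}$. For the unpaired label, take $x_k=v_d$.

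Let $\lambda$ be the barycenter of the smallest face containing $x^*$. The points $\lambda$ and $x^*$ have the same coordinates equal to $0$, and the same coordinates equal to $\Lambda$. Hence (2) holds, and Algorithm 1 finds a successful choice.

### F.2 Every successful choice is an equilibrium

Suppose (2) holds and $\|x_k-\lambda\|_\infty\le\delta$ for all $k$. The output $\mu$ then satisfies

$$\lambda_j>0\Rightarrow g_j(\mu)\le4\delta,\qquad \lambda_j<\Lambda\Rightarrow g_j(\mu)\ge0. \tag{7}$$

By Lemma A.1, a modification of component $k$ gains at most $H\delta$ in the Lagrangian at $x_k$. Changing the multiplier to $\lambda$ changes this gain by at most $dH\delta$. Using (7), every modification $\phi$ of agent $m$ satisfies

$$\begin{aligned}V_0^{(m)}(\phi\circ\mu)+\sum_{j\in J_m}\lambda_jg_j(\phi\circ\mu)&\le V_0^{(m)}(\mu)+4d\Lambda\delta+(d+1)H\delta\\&\le V_0^{(m)}(\mu)+\epsilon .\end{aligned}$$

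For feasible $\phi$, the sum on the left is nonnegative. This proves the incentive condition. For the Slater modification, the inequality gives $\xi\lambda_j\le H+\epsilon$, so $\lambda_j<\Lambda$ for every $j$. By (7), $\mu$ is exactly feasible.

### F.3 Complexity

For fixed $d$, there are polynomially many simplices, points in the sets $P_{uv}$, and tuples in step 3. Also $\log C=O(H\log R)$, so all bisections have polynomial length and use numbers with polynomially many bits. This proves item 1.

For item 2, apply Brouwer's theorem as in Appendix F.1, with $\hat g$ in place of $G$. Round the fixed point to the nearest point $\lambda$ of the grid of mesh $\delta/C$. Coordinates equal to $0$ or $\Lambda$ do not move, and $\hat g$ changes by at most $\delta$. Thus (2) holds with the single point $x_1=\lambda$.

Exhaustive search finds such a point among

$$(\Lambda C/\delta+1)^d=\big(2dH/(\xi\epsilon)\big)^{O(dH)}$$

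candidates. By Appendix F.2, $\pi[\lambda]$ is an exactly feasible $\epsilon$-CE. ∎
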